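# The exact cost of removing too many points in $D$-optimum design algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a design $\xi$ on a compact set $\mathcal X\subset\mathbb R^m$ whose variance function does not exceed $m+\epsilon$. Harman and Pronzato (2007) found the largest threshold $h_m(\epsilon)$ on the variance below which points can always be removed without affecting the $D$-optimum. We determine what is lost with a larger threshold $t$. When $\xi$ itself remains available, we obtain the exact worst-case loss in log-determinant for all $m$, $\epsilon$ and $t$. It rises from zero at $t=h_m(\epsilon)$ to Atwood's bound at $t=m+\epsilon$, and it never exceeds $t/e$. A fixed tolerance on the $D$-efficiency therefore permits a threshold proportional to $m$, whereas $h_m(\epsilon)<1+m/\epsilon$. We also obtain the exact loss when $\xi$ is not kept, which becomes infinite at $t=(m+\epsilon)/(1+\epsilon)$. Finally, we give a removal rule that can be used at every iteration of the multiplicative algorithm.

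## 1 Introduction

Let $m\ge2$ and let $\mathcal X$ be a compact set that spans $\mathbb R^m$. A design $\xi$ is a probability measure on $\mathcal X$ with finite support. Its information matrix and, when this matrix is nonsingular, its variance function are
$$
\mathbf M(\xi)=\int \mathbf x\mathbf x^\top\,\xi(d\mathbf x),\qquad d(\xi,\mathbf x)=\mathbf x^\top\mathbf M^{-1}(\xi)\mathbf x .
$$
We write $\xi^*$ for a $D$-optimum design, that is, a maximizer of $\det\mathbf M(\cdot)$, and $\mathbf M_*=\mathbf M(\xi^*)$. Throughout, $\xi$ is a nonsingular design and $\epsilon>0$ is any number such that
$$
\max_{\mathbf x\in\mathcal X}d(\xi,\mathbf x)\le U:=m+\epsilon. \tag{1}
$$
The following facts are known. Our proofs use only the first.

**Theorem 1.**

(i) (Kiefer and Wolfowitz, 1960) *We have $d(\xi^*,\mathbf x)\le m$ on $\mathcal X$, with equality on the support of $\xi^*$.*

(ii) (Atwood, 1969) *We have $\log\det\mathbf M_*-\log\det\mathbf M(\xi)\le m\log(1+\epsilon/m)$.*

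(iii) (Harman and Pronzato, 2007) *Every support point $\mathbf x_*$ of $\xi^*$ satisfies*
$$
d(\xi,\mathbf x_*)\ge h_m(\epsilon)=m\left[1+\frac\epsilon2-\frac{\sqrt{\epsilon(4+\epsilon-4/m)}}2\right],
$$
*and no larger function of $m$ and $\epsilon$ has this property.*

We shall also use weak duality, which follows from the arithmetic–geometric mean inequality. For any positive definite $\mathbf N$ and any design $\zeta$,
$$
\operatorname{trace}[\mathbf N\mathbf M(\zeta)]\le m\quad\Longrightarrow\quad\det\mathbf M(\zeta)\le1/\det\mathbf N. \tag{2}
$$

By (iii), a threshold above $h_m(\epsilon)$ may remove an optimal support point. However, in the example that proves this, the point in question contributes almost nothing to the determinant. Since algorithms stop at a finite precision anyway, it is natural to ask how much a larger threshold can really cost.

For $0<t\le U$, let $\mathcal X_t=\{\mathbf x\in\mathcal X:d(\xi,\mathbf x)\ge t\}$, and let $\Xi_t$ be the convex hull of $\xi$ and the designs on $\mathcal X_t$. To optimize over $\Xi_t$, one needs only the remaining points and the single matrix $\mathbf M(\xi)$. Let $\mathbf M_t$ be the information matrix of largest determinant over $\Xi_t$, and define the loss
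$$
L=\log\det\mathbf M_*-\log\det\mathbf M_t .
$$
The best $D$-efficiency still attainable after the removal is $e^{-L/m}$. Section 2 gives the exact supremum of $L$ for given $m$, $\epsilon$ and $t$. Section 3 does the same when only designs on $\mathcal X_t$ are allowed, and then considers repeated removal.

## 2 A bound on the loss caused by removing points

Put $a=U/t-1\ge0$. Neither $L$ nor the variance function changes under a nonsingular linear transformation of $\mathcal X$. We may thus assume that $\mathbf M(\xi)=\mathbf I$, so that $d(\xi,\mathbf x)=\|\mathbf x\|^2$, and that
$$
\mathbf M_t^{-1}=\frac mU\operatorname{diag}(1+y_1,\dots,1+y_m),\qquad y_1\ge\dots\ge y_m>-1 .
$$
The optimality of $\mathbf M_t$ gives $\operatorname{trace}[\mathbf M_t^{-1}\mathbf M(\zeta)]\le m$ for all $\zeta\in\Xi_t$. Hence $\mathbf x^\top\mathbf M_t^{-1}\mathbf x\le m$ on $\mathcal X_t$ and, taking $\zeta=\xi$, $\sum_iy_i\le\epsilon$.

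For $\theta\in[0,1]$, let $\mathbf N_\theta$ be diagonal with entries $(m/U)[1+\min(\theta y_i,a)]>0$. In the Loewner order,
$$
\mathbf N_\theta\preceq\theta\mathbf M_t^{-1}+(1-\theta)\frac mU\mathbf I\qquad\text{and}\qquad\mathbf N_\theta\preceq\frac mt\mathbf I .
$$
The first inequality gives $\mathbf x^\top\mathbf N_\theta\mathbf x\le m$ on $\mathcal X_t$, and the second gives the same at the removed points. By (2), for every $\theta\in[0,1]$,
$$
L\le\sum_{i=1}^m\max\left\{g_\theta(y_i),\ \log\frac{1+y_i}{1+a}\right\},\qquad g_\theta(y)=\log\frac{1+y}{1+\theta y}. \tag{3}
$$
The maximum equals its second argument if $\theta y_i\ge a$, and its first if $\theta y_i\le a$. The function $g_\theta$ is nondecreasing and concave on $(-1,\infty)$, and so
$$
g_\theta(y)\le(1-\theta)y. \tag{4}
$$
Increasing $y_1$ preserves (3) for every $\theta$, so we may assume that $\sum_iy_i=\epsilon$.

We now eliminate the unknown $y_i$. Define
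$$
\Phi_0=0,\qquad\Phi_j=j\log\frac{1+\epsilon/j}{1+a},\quad j=1,\dots,m.
$$
Let $r$ be the smallest index with $y_1+\dots+y_r\ge\epsilon$, and put $z=y_r>0$. There are three cases.

*Case 1: $z\le a$.* Take $\theta=1$ and let $j$ be the number of $y_i$ that exceed $a$. Only these contribute to (3). Since $j<r$, their sum is less than $\epsilon$, and Jensen's inequality gives $L\le\Phi_j$.

*Case 2: $z>a$ and $r\ge2$.* Take $\theta=a/z$. Put $j=r-1$ and $E=y_1+\dots+y_r-\epsilon$, so that $0\le E<z$ and $\sum_{i>r}y_i=-E$. Apply Jensen's inequality to the first $j$ terms of (3), and (4) to the last $m-r$. This gives
$$
L\le F(E):=j\log\frac{1+u}{1+a}+\log\frac{1+z}{1+a}-\Bigl(1-\frac az\Bigr)E,\qquad u=\frac{\epsilon+E-z}{j}.
$$
We maximize $F$ over $E\in[0,z]$ with $z$ fixed. On this interval $u>0$, because $z\le y_1<\epsilon$. At the endpoints, Jensen's inequality gives $F(0)\le\Phi_{j+1}$, and
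$$
F(z)=\Phi_j+\log\frac{1+z}{1+a}-(z-a)\le\Phi_j .
$$
At a stationary point, $1-a/z=1/(1+u)$. Put
$$
b=z-a=\frac z{1+u},\qquad w=\frac{z-E}{1+u}\in[0,b].
$$
Then $(1-a/z)E=b-w$ and $1+\epsilon/j=(1+u)(1+w/j)$. Therefore
$$
\begin{aligned}
F(E)-\Phi_j&=w-j\log\Bigl(1+\frac wj\Bigr)-b+\log\Bigl(1+\frac b{1+a}\Bigr)\\
&\le[w-\log(1+w)]-[b-\log(1+b)]\le0 .
\end{aligned}
$$
It follows that $L\le\max(\Phi_j,\Phi_{j+1})$.

*Case 3: $z>a$ and $r=1$.* The mean of $y_2,\dots,y_m$ is $-\eta$, where
$$
\eta=\eta(z)=\frac{z-\epsilon}{m-1}\in[0,1).
$$
With $\theta=a/z$, the concavity of $g_\theta$ gives
$$
L\le\Psi(z):=\log\frac{1+z}{1+a}+(m-1)\log\frac{1-\eta}{1-a\eta/z}. \tag{5}
$$
Here $z$ belongs to $J=[\max(a,\epsilon),\,\epsilon+m-1)$. When $J$ is nonempty, the value of $\Psi$ at its left endpoint is $\max(0,\Phi_1)$. On $J$,
$$
\Psi'(z)=\frac{a\epsilon}{z(z-a\eta)}-\frac{z+\eta}{(1+z)(1-\eta)}
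$$
has the sign of $aB(z)-1$, where
$$
B(z)=\frac{\epsilon(1+z)(1-\eta)}{z^2(z+\eta)}+\frac\eta z=\frac{\epsilon(1-\eta)^2}{z^2(z+\eta)}+\frac{\epsilon+(m-1)\eta^2}{z^2}.
$$
In the last expression, the first term decreases with $z$ and the second has derivative $-2\epsilon(1-\eta)/z^3$. Thus $B$ is strictly decreasing on $[\epsilon,\epsilon+m-1)$. Moreover,
$$
\frac1{B(\epsilon)}=a_0:=\frac{\epsilon^2}{1+\epsilon},\qquad zB(z)-1=\frac{(1-\eta)(\epsilon-mz\eta)}{z(z+\eta)}. \tag{6}
$$
On this interval, $\epsilon-mz\eta$ decreases and vanishes at
$$
z_+=\frac{\epsilon+\sqrt{\epsilon(4+\epsilon-4/m)}}2>\epsilon .
$$
Since $h_m(\epsilon)=m(1+\epsilon-z_+)$, direct multiplication gives $h_m(\epsilon)=U/(1+z_+)$.

The three cases can now be combined according to the value of $a$.

- If $a\ge z_+$, then $aB(z)\le zB(z)\le1$ on $J$, and all $\Phi_j\le0$. Hence $L=0$.
- If $a_0<a<z_+$, then $aB(\epsilon)>1>aB(z_+)$. So $aB(z)=1$ has a unique root $z_t\in(\epsilon,z_+)$, and $z_t>a$ by (6). This root maximizes $\Psi$ on $J$, with $\Psi(z_t)>\max(0,\Phi_1)$. The sequence $(\Phi_j)$ is concave and $\Phi_2-\Phi_1=\log[(1+a_0/4)/(1+a)]<0$. Hence $L\le\Psi(z_t)$ in all three cases.
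- If $a\le a_0$, then $\Psi$ decreases on $J$ from the value $\Phi_1>0$. Hence $L\le\max_{j\ge1}\Phi_j$.

Writing $t_0=U/(1+a_0)$, we have proved the following result.

**Theorem 2.** *For every design $\xi$ satisfying (1) and every $t\in(0,m+\epsilon]$,*
$$
L\le\Lambda_m(\epsilon,t):=\begin{cases}
0,&t\le h_m(\epsilon),\\[1mm]
\Psi(z_t),&h_m(\epsilon)<t<t_0,\\[1mm]
\displaystyle\max_{j=1,\dots,m}\ j\log\frac{t\,(j+\epsilon)}{j\,(m+\epsilon)},&t_0\le t\le m+\epsilon .
\end{cases} \tag{7}
$$
*Here $t_0=(m+\epsilon)(1+\epsilon)/(1+\epsilon+\epsilon^2)$, $\Psi$ is given by (5), and $z_t$ is the unique root in $(\epsilon,z_+)$ of*
$$
a\epsilon(1+z)(1-\eta)=z(z+\eta)(z-a\eta),\qquad\eta=\frac{z-\epsilon}{m-1}.
$$

The function $\Lambda_m$ is positive exactly when $t>h_m(\epsilon)$, and $\Lambda_m(\epsilon,m+\epsilon)=m\log(1+\epsilon/m)$. The bounds (ii) and (iii) of Theorem 1 thus mark the two ends of one curve.

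The threshold $h_m(\epsilon)$, which improved that of Pronzato (2003), is still the one used in large-scale algorithms (Rosa and Harman, 2022; Ahipaşaoğlu et al., 2025). Its counterparts for other criteria and for exact designs also aim at removal without loss (Pronzato, 2013; Harman and Rosa, 2019, 2025; Sagnol and Pronzato, 2023). The closest work that accepts a loss seems to be that of Harris et al. (2024). They take $\xi$ uniform and require the sum of $\xi(\mathbf x)d(\xi,\mathbf x)$ over the removed points to be less than one. Theorem 2 needs neither restriction. Interpolating between a feasible dual point and the solution of a subproblem, as in $\mathbf N_\theta$, is a device from working-set methods (Johnson and Guestrin, 2015).

The bound (7) is exact for all values of its arguments. The proof uses sign-symmetric sets, as does the construction of Harman and Pronzato (2007).

**Theorem 3.** *For all $m\ge2$, $\epsilon>0$ and $t\in(0,m+\epsilon]$, the supremum of $L$ over finite design spaces and designs satisfying (1) equals $\Lambda_m(\epsilon,t)$. This remains true if $\Xi_t$ is enlarged to all designs on $\mathcal X_t\cup\operatorname{supp}\xi$.*

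*Proof.* Enlarging $\Xi_t$ cannot increase the loss, so it suffices to prove the lower bound for the enlarged set. We may assume $t>h_m(\epsilon)$.

For a positive vector $\mathbf c$, let $O(\mathbf c)$ be the set of points $(\pm\sqrt{c_1},\dots,\pm\sqrt{c_m})^\top$. The uniform design on $O(\mathbf c)$ has information matrix $\operatorname{diag}(\mathbf c)$. Let $\xi$ be uniform on $O(\mathbf 1)$, so that $\mathbf M(\xi)=\mathbf I$. Let $\mathbf e_i$ be the coordinate vectors and take $0<t'<t$.

Suppose first that $t\ge t_0$. For $j\in\{1,\dots,m\}$, take
$$
\mathcal X=O(\mathbf 1)\cup\{\sqrt U\mathbf e_i:i>j\}\cup\{\sqrt{t'}\mathbf e_i:i\le j\}.
$$
Condition (1) holds, and the last $j$ points are removed. Let $\mathbf N$ be diagonal, with its first $j$ entries equal to $(m/U)(1+\epsilon/j)$ and the others equal to $m/U$. Then $\mathbf x^\top\mathbf N\mathbf x=m$ at all the other points, and (2) gives
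$$
\det\mathbf M_t\le(U/m)^m(1+\epsilon/j)^{-j}.
$$
The uniform design on the $m$ axis points has determinant $(t'/m)^j(U/m)^{m-j}$. Therefore $L\ge j\log[(t'/U)(1+\epsilon/j)]$, which tends to $\Phi_j$ as $t'\uparrow t$.

Suppose next that $h_m(\epsilon)<t<t_0$. With $z=z_t$ and $\eta=\eta(z_t)$, take
$$
\mathbf c=\frac U{z+\eta}\Bigl(\eta,\frac z{m-1},\dots,\frac z{m-1}\Bigr),\qquad\mathcal X=O(\mathbf 1)\cup O(\mathbf c)\cup\{\sqrt{t'}\mathbf e_1\}.
$$
Condition (1) holds because $\sum_ic_i=U$, and the last point is removed. Put
$$
\mathbf N=\frac mU\operatorname{diag}(1+z,1-\eta,\dots,1-\eta),\qquad
\mathbf N'=\frac mU\operatorname{diag}\Bigl(1+a,1-\frac{a\eta}z,\dots,1-\frac{a\eta}z\Bigr).
$$
We have $\mathbf x^\top\mathbf N\mathbf x=m$ on $O(\mathbf 1)\cup O(\mathbf c)$, so $\det\mathbf M_t\le1/\det\mathbf N$. Also, $\mathbf x^\top\mathbf N'\mathbf x=m$ on $O(\mathbf c)$ and at $\sqrt t\,\mathbf e_1$. Since $a<z<z_+$, we have $ma\eta<\epsilon$, and thus
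$$
\gamma:=\frac{(m-1)(z+\eta)}{m(z-a\eta)}=\frac{mz-\epsilon}{mz-ma\eta}\in(0,1).
$$
Spread the weight $\gamma$ uniformly on $O(\mathbf c)$ and put the rest at $\sqrt{t'}\mathbf e_1$. As $t'\uparrow t$, the information matrix of this design tends to
$$
\mathbf D=\gamma\operatorname{diag}(\mathbf c)+(1-\gamma)\,t\,\mathbf e_1\mathbf e_1^\top .
$$
The diagonal matrix $\mathbf N'\mathbf D$ has trace $m$, and its last $m-1$ entries equal one by the choice of $\gamma$. Hence $\mathbf N'\mathbf D=\mathbf I$, and
$$
\liminf_{t'\uparrow t}L\ge\log\det\mathbf N-\log\det\mathbf N'=\Psi(z_t).\qquad\blacksquare
$$

These examples satisfy (1) with equality, except for $j=m$, which matters only when $t>m$. The next bound is simpler than (7) and coincides with it at $m$ values of $t$.

**Corollary.** *Let $\ell\in(0,1]$ solve $\ell e^{1-\ell}=t/(m+\epsilon)$. Then*
$$
L\le\ell\epsilon\qquad\text{and}\qquad L\le t/e. \tag{8}
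$$
*Moreover, $\Lambda_m(\epsilon,t)=\ell\epsilon$ whenever $\ell=j/(j+\epsilon)$ for some $j\in\{1,\dots,m\}$.*

*Proof.* Take $\theta=1-\ell$ in (3). By (4), $g_\theta(y)\le\ell y$. Also,
$$
\log\frac{1+y}{1+a}=\log[\ell(1+y)]+1-\ell\le\ell y .
$$
Summation gives $L\le\ell\epsilon$. The loss $L$ does not depend on $\epsilon$, and (1) remains true when $\epsilon$ increases. Letting $\epsilon\to\infty$ gives $\ell\epsilon\to t/e$, which is the second bound. Finally, if $\ell=j/(j+\epsilon)$, then $\Phi_j=j(1-\ell)=\ell\epsilon$. Since $\Lambda_m\ge\Phi_j$, Theorem 3 gives equality. $\blacksquare$

Thus, however poor $\xi$ may be, removing all points with $d(\xi,\mathbf x)<e\delta m$ leaves a $D$-efficiency of at least $e^{-\delta}$ attainable. Even removing all points with $d(\xi,\mathbf x)<m$ leaves at least $e^{-1/e}\approx0.69$. This constant is the best possible, since for $t=m$ we have $\Phi_j\to j\log(m/j)$ as $\epsilon\to\infty$, and $j/m$ can approach $1/e$.

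## 3 Removing points without keeping the current design

Let $L^0$ be the loss when only designs on $\mathcal X_t$ are allowed, with $L^0=\infty$ if none is nonsingular. By Theorem 1(iii), $L^0=0$ for $t\le h_m(\epsilon)$. Define
$$
s_m(\epsilon)=\frac{m+\epsilon}{1+\epsilon}.
$$
Since $\epsilon<z_+<\epsilon+m-1$, we have $1<h_m(\epsilon)<s_m(\epsilon)<m$. Suppose that $h_m(\epsilon)<t<s_m(\epsilon)$, and again take $\mathbf M(\xi)=\mathbf I$.

We first bound the optimal weight $p=\xi^*(\mathcal X\setminus\mathcal X_t)$ of the removed points, by adapting the eigenvalue argument of Harman and Pronzato (2007). Assume $p>0$, and let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\mathbf M_*$. Theorem 1(i) gives $\sum_i\lambda_i^{-1}\le m$. At a removed support point it also gives $m\le\|\mathbf x_*\|^2/\lambda_1$. Hence $1/m<\lambda_1<t/m$. By the Cauchy–Schwarz inequality,
$$
(1-p)U+pt\ge\operatorname{trace}\mathbf M_*\ge\lambda_1+\frac{(m-1)^2}{m-1/\lambda_1}=m+\frac{m(1-\lambda_1)^2}{m\lambda_1-1}.
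$$
The last expression decreases in $\lambda_1$ on $(1/m,1]$. Replacing $\lambda_1$ by $t/m$, we obtain
$$
p\le\beta:=\frac1{U-t}\left[\epsilon-\frac{(m-t)^2}{m(t-1)}\right]. \tag{9}
$$
The bracket increases with $t$ and vanishes at $h_m(\epsilon)$, so $\beta>0$. Direct calculation gives
$$
1-\beta=\frac{(m-1)\,t\,(m-t)}{m(t-1)(U-t)},\qquad1-m\beta=\frac{(m-1)[U-t(1+\epsilon)]}{(t-1)(U-t)}>0. \tag{10}
$$

Let $\mathbf R$ be the contribution of the removed points to $\mathbf M_*$. Then $\operatorname{trace}(\mathbf M_*^{-1}\mathbf R)=mp<1$, and so $\det(\mathbf M_*-\mathbf R)\ge(1-mp)\det\mathbf M_*$. Restricting $\xi^*$ to $\mathcal X_t$ and renormalizing gives $L^0\le\log[(1-p)^m/(1-mp)]$. This bound increases with $p\in[0,1/m)$, which proves the upper bound in the next theorem.

**Theorem 4.** *For $h_m(\epsilon)<t<s_m(\epsilon)$, the supremum of $L^0$ over design spaces and designs satisfying (1) equals*
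$$
\log\frac{(1-\beta)^m}{1-m\beta},
$$
*with $\beta$ given by (9). For $s_m(\epsilon)\le t\le m+\epsilon$, the supremum is infinite.*

*Proof.* Only the lower bounds remain. Take $h_m(\epsilon)<t'<\min\{t,s_m(\epsilon)\}$, and let $\beta'$ be the value of $\beta$ at $t'$. Put
$$
\alpha=\frac\epsilon{U-t'},\qquad\mathbf c=\frac{(1-\alpha t',1,\dots,1)}{1-\alpha},\qquad\mathcal X=O(\mathbf c)\cup\{\sqrt{t'}\mathbf e_1\}.
$$
Let $\xi$ put weight $\alpha$ at $\sqrt{t'}\mathbf e_1$ and spread the rest uniformly on $O(\mathbf c)$. Then $\mathbf M(\xi)=\mathbf I$ and $\sum_ic_i=U$, so (1) holds and $\mathcal X_t=O(\mathbf c)$. By Hadamard's inequality, every design on $\mathcal X_t$ has determinant at most $\prod_ic_i$.

Now replace the weight $\alpha$ by $\beta'$. By (10), $(1-\beta')c_1=t'(1-m\beta')/m$, and therefore
$$
(1-\beta')c_1+\beta't'=\frac{(1-\beta')c_1}{1-m\beta'}.
$$
The resulting design has determinant $(1-\beta')^m(1-m\beta')^{-1}\prod_ic_i$. Both claims follow on letting $t'$ increase to $\min\{t,s_m(\epsilon)\}$, since $m\beta'\to1$ as $t'\uparrow s_m(\epsilon)$. $\blacksquare$

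**Example:** Suppose that a loss of $m/100$ is acceptable, which corresponds to a $D$-efficiency above $0.99$. Table 1 gives the largest threshold $t_{\max}$ that guarantees this when $\xi$ is kept. In these cases (7) gives
$$
t_{\max}=\min_{j=1,\dots,m}\frac{j(m+\epsilon)}{j+\epsilon}\,e^{m/(100j)}.
$$
If $\xi$ is not kept, no finite tolerance allows the threshold to reach $s_m(\epsilon)$. Most of the gain over $h_m(\epsilon)$ therefore depends on keeping the matrix $\mathbf M(\xi)$, and the gain is largest in high dimension.

| $m$ | $\epsilon$ | $h_m(\epsilon)$ | $s_m(\epsilon)$ | $t_{\max}$ |
|---:|---:|---:|---:|---:|
| 100 | 2 | 27.4 | 34.0 | 84.1 |
| 100 | 10 | 9.2 | 10.0 | 27.2 |
| 100 | 100 | 2.0 | 2.0 | 5.4 |
| 1000 | 20 | 46.5 | 48.6 | 840.8 |
| 1000 | 100 | 10.8 | 10.9 | 270.6 |
| 1000 | 1000 | 2.0 | 2.0 | 53.8 |

*Table 1. The three thresholds, rounded to one decimal.*

An algorithm with sparse iterates can keep the support of its current design and apply Theorem 2 repeatedly, the losses adding up. This is not possible for the multiplicative algorithm (Titterington, 1976), whose iterates have full support. There, the earlier designs can be kept by averaging. Cohen et al. (2019) showed that, on $q$ points and without removal, the average of the first
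$$
K=\lceil\delta^{-1}\log(q/m)\rceil
$$
iterates has variance at most $me^\delta$. Using their telescoping argument, we show that this guarantee survives a threshold of about $\delta m/\log(q/m)$ applied at every iteration.

Let $\mathcal X$ be a list of $q>m$ nonzero points, let $\delta>0$, and let $\xi^0$ be uniform. At iteration $k\ge0$, compute $d_k(\mathbf x)=\mathbf x^\top\mathbf M^+(\xi^k)\mathbf x$ at the points still present, where $\mathbf M^+$ is the Moore–Penrose inverse. Remove $\mathbf x$ if
$$
\sum_{i=0}^k\frac m{d_i(\mathbf x)}\ge Ke^{-\delta}, \tag{11}
$$
and take $\xi^{k+1}(\mathbf x)$ proportional to $\xi^k(\mathbf x)d_k(\mathbf x)$ on the remaining points. In particular, (11) removes every point with $d_k(\mathbf x)\le m/K$, whatever the maximum of $d_k$.

**Theorem 5.** *All points are removed after $K'\le K$ iterations. The average $\bar\xi$ of $\xi^0,\dots,\xi^{K'-1}$ satisfies $d(\bar\xi,\mathbf x)\le me^\delta$ on the whole original space $\mathcal X$.*

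*Proof.* A point present at iteration $k$ has positive weight, so it lies in the range of $\mathbf M(\xi^k)$. Hence
$$
0<\xi^k(\mathbf x)d_k(\mathbf x)\le1,\qquad\mathbf M(\xi^k)\succeq\mathbf x\mathbf x^\top/d_k(\mathbf x).
$$
The normalizing constant in the update is at most $\operatorname{rank}\mathbf M(\xi^k)\le m$. Thus $\xi^{k+1}(\mathbf x)\ge\xi^k(\mathbf x)d_k(\mathbf x)/m$ at every remaining point. If $\mathbf x$ is still present at iteration $K-1$, then
$$
\frac1q\prod_{k=0}^{K-1}\frac{d_k(\mathbf x)}m\le\frac{\xi^{K-1}(\mathbf x)\,d_{K-1}(\mathbf x)}m\le\frac1m .
$$
By the arithmetic–geometric mean inequality, the sum in (11) is then at least $K(m/q)^{1/K}\ge Ke^{-\delta}$, and $\mathbf x$ is removed.

Every $\mathbf x$ therefore satisfies (11) at some iteration $k<K'\le K$, and
$$
\mathbf M(\bar\xi)\succeq\frac1{K'}\sum_{i=0}^k\frac{\mathbf x\mathbf x^\top}{d_i(\mathbf x)}\succeq\frac{\mathbf x\mathbf x^\top}{me^\delta}.
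$$
The matrix $\mathbf M(\bar\xi)\succeq\mathbf M(\xi^0)/K'$ is nonsingular, so $d(\bar\xi,\mathbf x)\le me^\delta$. $\blacksquare$

The saving depends on the design space, but the following artificial case shows that it can be of the largest possible order, namely $K$. Fix $\delta$, let $n\to\infty$ and take $m=n^3$. On each coordinate axis place one point of squared length $e^{2\delta}$, $n$ copies of a point of squared length $1$, and $n^2$ copies of a point of squared length $n^{-2}$. Then $K\sim2\delta^{-1}\log n$ and $d_k(\mathbf x)=m\|\mathbf x\|^2/\mu_k$, where $\mu_k$ is the mean of $\|\mathbf x\|^2$ under $\xi^k$. Since $\mu_0\sim1/n$, rule (11) removes the shortest points at once. The whole run takes at most $q+Km(n+1)\sim q$ variance evaluations.

Now use the threshold $h_m$ instead. Until the target $\max d_k\le me^\delta$ is reached, we have $\epsilon>\delta m$, so this threshold is below $1+1/\delta$. All variances are at least $ne^{-2\delta}$, so for large $n$ nothing is removed. Consequently $\mu_k\le1+e^{2\delta(k+1)}/n$. The target requires a mean squared length of at least $e^\delta$, which neither the iterates nor their averages attain before $(1+o(1))K/4$ iterations. That run therefore takes at least $(1+o(1))\,qK/4$ evaluations.

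## References

Ahipaşaoğlu, S., Cipolla, S., Gondzio, J., 2025. A column generation approach to exact experimental design. arXiv:2507.03210.

Atwood, C.L., 1969. Optimal and efficient designs of experiments. Ann. Math. Statist. 40, 1570–1602.

Cohen, M.B., Cousins, B., Lee, Y.T., Yang, X., 2019. A near-optimal algorithm for approximating the John ellipsoid. In: Conference on Learning Theory, pp. 849–873.

Harman, R., Pronzato, L., 2007. Improvements on removing non-optimal support points in $D$-optimum design algorithms. Statist. Probab. Lett. 77, 90–94.

Harman, R., Rosa, S., 2019. Removal of the points that do not support an $E$-optimal experimental design. Statist. Probab. Lett. 147, 83–89.

Harman, R., Rosa, S., 2025. Removal of redundant candidate points for the exact $D$-optimal design problem. arXiv:2509.00719.

Harris, E., Eshragh, A., Lamichhane, B., Shaw-Carmody, J., Stojanovski, E., 2024. Efficient data-driven leverage score sampling algorithm for the minimum volume covering ellipsoid problem in big data. arXiv:2411.03617.

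Johnson, T.B., Guestrin, C., 2015. Blitz: a principled meta-algorithm for scaling sparse optimization. In: International Conference on Machine Learning.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canad. J. Math. 12, 363–366.

Pronzato, L., 2003. Removing non-optimal support points in $D$-optimum design algorithms. Statist. Probab. Lett. 63, 223–228.

Pronzato, L., 2013. A delimitation of the support of optimal designs for Kiefer's $\phi_p$-class of criteria. Statist. Probab. Lett. 83, 2721–2728.

Rosa, S., Harman, R., 2022. Computing minimum-volume enclosing ellipsoids for large datasets. Comput. Statist. Data Anal. 171, 107452.

Sagnol, G., Pronzato, L., 2023. Fast screening rules for optimal design via quadratic lasso reformulation. arXiv:2310.08939.

Titterington, D.M., 1976. Algorithms for computing $D$-optimal designs on a finite design space. In: Proc. Conference on Information Sciences and Systems, Johns Hopkins University, pp. 213–216.
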